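\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hu}{{\hat u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Smallest Sets of Influence for Local Meshless Finite Difference Methods of a Given Convergence Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nodes per equation a local meshless finite difference method needs in order to converge with a
given order $q\ge3$ on irregular nodes. For second order elliptic Dirichlet problems on Lipschitz domains, with continuous
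coefficients, a nonpositive zeroth order coefficient and a smooth solution, we prove that every sufficiently dense node set
admits local sets of influence, of size equal to the dimension of the polynomials of degree less than $q$, for which the
standard square system is stable and has maximum error $O(h^q)$. This is two orders better than the guaranteed consistency
error. For the Poisson equation on randomly perturbed grids the size cannot be reduced. In particular, the smallest size for
third order convergence is 6 in two and 10 in three dimensions. We also find the smallest size for compact schemes that use
any given number of values of the right hand side. The selection relies on compactness arguments, and its constants are not
explicit.
\end{abstract}

\section{Introduction}\label{intro}

Consider the boundary value problem
\begin{equation}\label{pr}
Lu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,
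\end{equation}
in a bounded Lipschitz domain $\Omega\subset\RR^d$, $d\ge2$, where
$$
Lu=\tr\big(A(x)\nabla^2u\big)+c_1(x)\cdot\nabla u+c_0(x)u .$$
We assume throughout that the coefficients are continuous on $\overline\Omega$, and that $A(x)$ is symmetric positive definite
and $c_0(x)\le0$ for all $x\in\overline\Omega$. Given nodes $X=\{x_1,\ldots,x_N\}\subset\overline\Omega$, a meshless finite
difference method approximates $u|_X$ by the solution $\hu$ of a square linear system
\begin{equation}\label{sys}
\sum_{j\in J_i}w_{ij}\,\hu_j=\sum_{l\in K_i}v_{il}\,f(x_l),\quad x_i\in\Omega;\qquad
\hu_i=g(x_i),\quad x_i\in\partial\Omega,
\end{equation}
whose weights do not depend on $f$ and $g$. The \emph{standard method} has just $f(x_i)$ on the right, while larger sets $K_i$
give \emph{compact schemes} \cite{LyRi78,WrFo06}. The weights are usually obtained from the exactness condition
\begin{equation}\label{exact}
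\sum_{j\in J_i}w_{ij}\,p(x_j)=\sum_{l\in K_i}v_{il}\,Lp(x_l)\quad\text{for all }p\in\Pi_q,\qquad v_{ii}=1,
\end{equation}
where $\Pi_q$ is the space of $d$-variate polynomials of total degree less than $q$. We write
$$
\nu_q:=\dim\Pi_q=\binom{q-1+d}{d}.$$
We call $X$ \emph{$h$-dense} if each point of $\Omega$ is within distance $h$ of $X\cap\Omega$, and each point of
$\partial\Omega$ is within distance $h$ of $X\cap\partial\Omega$. A method is \emph{local} if its $i$-th equation only involves
nodes within a fixed multiple of $h$ from $x_i$.

The number of nonzeros in the system matrix is governed by the sizes of the \emph{sets of influence} $X_i=\{x_j:j\in J_i\}$,
and much effort has gone into making them small. A common choice is about $2\nu_q$ nearest neighbors \cite{BFFB17}.
Geometric rules give second order methods with 7 nodes in two-dimensional experiments \cite{DavyOanh11}, and the heuristic
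optimization described in \cite{ClFi26} gives between $\nu_q$ and $1.5\nu_q$ nodes. Davydov \cite{Davy19} used a pivoted QR
factorization to select at most $\nu_q$ nodes, and bounded the resulting loss in the consistency error, which is
$O(h^{q-2})$ for local formulas with weights of size $O(h^{-2})$. In the three-dimensional experiments of \cite{DOT23} this
selection behaves like a second order method both for $q=3$ (10 nodes) and for $q=4$ (20 nodes).

What matters in the end is the error of $\hu$, and consistency does not determine it, for two reasons. First, the system
has to be stable. Positive formulas are stable by the maximum principle \cite{Seibold08,YeTian23}, but for the standard method
they exist only if $q\le4$ \cite{DavySchaback18}. Higher order error bounds have been given for overdetermined
least squares systems \cite{Davy23,TLH21}, or in terms of a stability constant that has to be computed \cite{Schaback17}.
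Second, consistency errors at different nodes may cancel. This \emph{supraconvergence} is well known for nonuniform grids
\cite{KMSWW86,FeGr98}, and \cite{KhDu17} gives a univariate example where a suitable grid raises the order from two to four.

In this paper we find the smallest size of the sets of influence for a given order of \emph{convergence} $q\ge3$. For the
Poisson equation with smooth solutions, local methods with $|J_i|\le n$, $|K_i|\le m$ and maximum error $O(h^q)$ exist on all
$h$-dense node sets with small $h$ if and only if
\begin{equation}\label{law}
n+\min\{m,\nu_{q-2}\}>\nu_q .
\end{equation}
Necessity is proved in Theorem~\ref{lower} for randomly perturbed grids and arbitrary weights. Sufficiency is proved in
Theorem~\ref{main} for all operators $L$ as above, together with uniform stability in the maximum norm, and without any
separation or regularity assumption on the nodes.

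For the standard method the answer is $n=\nu_q$. The weights are then simply those obtained by differentiating the
interpolation polynomial on $X_i$, so both the stability and the two additional orders come from the selection alone.
Table~\ref{sizes} compares these sizes with the number $\nu_{q+2}$ of generic nodes required for the polynomial exactness that
gives a consistency error $O(h^q)$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc|cccc}
&\multicolumn{4}{c|}{$d=2$}&\multicolumn{4}{c}{$d=3$}\\
order $q$&3&4&5&6&3&4&5&6\\ \hline
consistency, standard method&15&21&28&36&35&56&84&120\\
convergence, standard method&6&10&15&21&10&20&35&56\\
convergence, compact schemes&6&8&10&12&10&17&26&37
\end{tabular}
\caption{Sizes of the sets of influence. The rows show $\nu_{q+2}$, $\nu_q$ and $\nu_q-\nu_{q-2}+1$.}\label{sizes}
\end{table}

The main tool is Lemma~\ref{emul}: if the nodes may be placed freely, then compositions of formulas of the smallest size
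reproduce every formula that is exact for $\Pi_q$. On given nodes this holds only approximately, and we pass the remaining
error on to a node that is processed later. This feedback is borrowed from sigma-delta quantization \cite{DaDe03}. Comparing
$\hu$ with a corrected exact solution is a standard device in the study of supraconvergence, and the combination of positive
interior formulas with diagonally dominant ones near the boundary goes back to Bramble and Hubbard \cite{BrHu62}.

We do not propose the selection as a practical algorithm. It uses a finite list of patterns obtained by compactness, the sets
of influence may have a radius that is a large multiple of $h$, and the global coupling is carried by a coarser subset of the
nodes.

\section{Lower bound for the size of sets of influence}\label{seclow}

From now on $q\ge3$ is fixed, and $\delta_y$ denotes evaluation at $y$. Since $\Delta$ maps $\Pi_q$ onto $\Pi_{q-2}$, the
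harmonic polynomials in $\Pi_q$ form a space of dimension
$$\mu:=\nu_q-\nu_{q-2}\ge5.$$

We call a set of points \emph{generic} if their coordinates are algebraically independent over $\mathbb Q$. Suppose that a
subspace $U\subset\Pi_q$ is defined by linear equations over the field generated by the coordinates of some of these points,
and let $y$ be another one. Then $U$ has a basis with coefficients in this field, and no nonzero polynomial with such
coefficients vanishes at $y$. Hence the condition $p(y)=0$ lowers the dimension of $U$ unless $U=\{0\}$, and the condition
$\Delta p(y)=0$ lowers it unless $\Delta U=\{0\}$. In particular, any data at no more than $\mu$ generic points can be
interpolated by a harmonic polynomial in $\Pi_q$, and the interpolant is unique for $\mu$ points.

\begin{lemma}\label{indep}
Let $Y,T\subset\RR^d$ be finite, possibly overlapping sets such that $Y\cup T$ is generic, $|T|\le\nu_{q-2}$ and
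$|Y|+|T|\le\nu_q$. Then the functionals $\delta_y$, $y\in Y$, and $\delta_t\Delta$, $t\in T$, are linearly independent on
$\Pi_q$.
\end{lemma}

\begin{proof}
The points of $Y\setminus T$ can be added last, one at a time, so we assume $Y\subset T$. If $|Y|\le\mu$, then we can
prescribe $\Delta p$ on $T$ and afterwards correct the values on $Y$ by a harmonic polynomial. If $|Y|>\mu$, then no nonzero
harmonic polynomial in $\Pi_q$ vanishes on $Y$, and the points of $T\setminus Y$ can be added one at a time. It remains to
consider $Y=T$ with $|Y|>\mu$.

Let $k+1$ be the smallest size of $Y=T$ for which the statement fails, so that $k\ge\mu$ and $2k+2\le\nu_q$. It then fails for
all generic sets of this size, because the relevant minors are polynomials with rational coefficients. Take generic points
$y_1,\ldots,y_{2k}$ and set
$$
U_i:=\{p\in\Pi_q:\ p(y_j)=\Delta p(y_j)=0,\ i<j\le i+k\},\qquad i=0,\ldots,k.$$
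We have $\dim U_i=\nu_q-2k\ge2$, and $\delta_y$, $\delta_y\Delta$ are dependent on $U_i$ for a further generic point $y$.
Therefore $p\Delta r=r\Delta p$ identically for $p,r\in U_i$, that is, the rational function $\Delta p/p$ is the same for all
nonzero $p\in U_i$. It does not depend on $i$, since $\dim(U_i\cap U_{i+1})>\nu_q-2k-2\ge0$. Choose $0\ne p_0\in U_0$ with
coefficients in the field generated by $y_1,\ldots,y_k$. Then
$$
U_k\subset U:=\{p\in\Pi_q:\ p_0\Delta p=p\Delta p_0\}.$$
Let $\pi$ be a polynomial of degree one that does not divide $p_0$. If $\pi^j$, $j\ge2$, is the highest power of $\pi$ dividing
$p$, then $\pi^{j-2}$ is the highest power dividing $p_0\Delta p$, and so $p\notin U$. Thus $U\cap\pi^2\Pi_{q-2}=\{0\}$ and
$\dim U\le\mu\le k$. As $U$ is defined over the field generated by $y_1,\ldots,y_k$, none of its nonzero elements vanishes at
all of $y_{k+1},\ldots,y_{2k}$. This contradicts $U_k\ne\{0\}$.
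\end{proof}

Let $\xi_k$, $k\in\ZZ^d$, be independent random vectors with a common probability density supported in $[-1/4,1/4]^d$. Its
support may be arbitrarily small. We consider node sets with arbitrary boundary nodes and
\begin{equation}\label{jit}
X\cap\Omega=\Omega\cap\{h(k+\xi_k):k\in\ZZ^d\}.
\end{equation}
The next theorem assumes neither exactness nor any bound on the weights, and restricts only a small fraction of the
equations.

\begin{theorem}\label{lower}
Let $L=\Delta$, $R\ge1$ and $0<\eps<1$. There is $c>0$ such that for each $0<h\le1$ the nodes \eqref{jit} have the following
property with probability at least $1-\eps$. Whenever a nonsingular system \eqref{sys} has more than $\eps h^{-d}$ equations
that involve only interior nodes within distance $Rh$ of $x_i$ and satisfy
$$
|J_i|+\min\{|K_i|,\nu_{q-2}\}\le\nu_q,$$
there is a monomial $u\in\Pi_q$ for which $\|\hu-u|_X\|_\infty\ge c\,h^{q-1}$.
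\end{theorem}

\begin{proof}
The points $\zeta_k=k+\xi_k$ are almost surely generic. Let $Y,T$ be sets of these points within distance $R$ of $\zeta_k$, with
$|Y|+\min\{|T|,\nu_{q-2}\}\le\nu_q$. For any numbers $\sigma_y\in\{-1,0,1\}$ there is $p\in\Pi_q$ with
$$
p(y-\zeta_k)=\sigma_y,\quad y\in Y,\qquad \Delta p(t-\zeta_k)=0,\quad t\in T.$$
This follows from Lemma~\ref{indep} if $|T|\le\nu_{q-2}$. Otherwise $|Y|\le\mu$, and we take $p$ harmonic. Let $\Gamma_k$ be the
smallest Euclidean norm of the coefficients of such a $p$, maximized over the finitely many choices of $Y,T,\sigma$. The random
variables $\Gamma_k$ are almost surely finite and identically distributed. The indices that can contribute to \eqref{jit} lie in
a deterministic set of size at most $C_0h^{-d}$. Choose $\Gamma$ with $\mathbb P(\Gamma_0>\Gamma)\le\eps^2/C_0$. By Markov's
inequality, with probability at least $1-\eps$ at most $\eps h^{-d}$ of these indices have $\Gamma_k>\Gamma$.

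On this event one of the equations in question belongs to a node $x_i=h\zeta_k$ with $\Gamma_k\le\Gamma$. We obtain a polynomial
$u(x)=h^{q-1}p((x-x_i)/h)$, with coefficients bounded independently of $h$, such that $u(x_j)=h^{q-1}\sign w_{ij}$ for
$j\in J_i$ and $\Delta u(x_l)=0$ for $l\in K_i$. For this solution $\sum_jw_{ij}\hu_j=0$, and hence
$$
\sum_{j\in J_i}w_{ij}\big(u(x_j)-\hu_j\big)=h^{q-1}\sum_{j\in J_i}|w_{ij}|.$$
The last sum is positive because the system is nonsingular, so $\|\hu-u|_X\|_\infty\ge h^{q-1}$. As the error is linear in $u$,
it is at least $ch^{q-1}$ for one of the monomials.
\end{proof}

\section{Composition of formulas of the smallest size}\label{seccomp}

In this and the next section
\begin{equation}\label{nm}
1\le m\le\nu_{q-2},\qquad n=\nu_q+1-m\ge6 .
\end{equation}
The standard method is the case $m=1$.

A \emph{star} with center $y_0$ is a tuple of points $(y_0,\ldots,y_{n-1};t_1,\ldots,t_m)$ with $t_1=y_0$. We call it
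\emph{admissible} for a second order differential operator $D$ if the $\nu_q$ functionals $\delta_{y_j}$, $j\ge1$, and
$\delta_{t_l}D$, $l\ge1$, form a basis of the dual space $\Pi_q^*$, and $\beta_1\ne0$ in the resulting identity
\begin{equation}\label{star}
p(y_0)=\sum_{j=1}^{n-1}\alpha_jp(y_j)+\sum_{l=1}^m\beta_lDp(t_l),\qquad p\in\Pi_q .
\end{equation}
In this case the points $y_j$ are pairwise distinct, and so are the points $t_l$. For $D=L$, division by $\beta_1$ gives the
unique solution of \eqref{exact} on these points. Admissibility persists under small changes of the points and of the values of
the coefficients of $D$ at the $t_l$, and $\alpha_j,\beta_l$ depend continuously on these data.

An admissible star is \emph{regular} if all $\alpha_j$ are nonzero. Equivalently, the $\nu_q+1$ functionals in \eqref{star}
leave a basis after any one of $\delta_{y_0},\ldots,\delta_{y_{n-1}},\delta_{t_1}D$ is removed.

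Let $\cK:=\{A(x):x\in\overline\Omega\}$, and $L_Au:=\tr(A\nabla^2u)$ for a constant matrix $A\in\cK$. A linear change of
variables turns $L_A$ into $\Delta$. By Lemma~\ref{indep}, the stars that are not regular for $L_A$ form the zero set of a
nonzero polynomial, a product of $n+1$ determinants whose degree is bounded in terms of $q$ and $d$. By translation invariance
this polynomial stays nonzero when the center is fixed. Thus there are regular stars with any given center and all other points
in any given open ball. For all $M\ge M_0(q,d)$ there is also a regular star with center $0$ and all other points in
$\{1,\ldots,M\}^d$, and hence in
$$
S:=\{-M,\ldots,M\}^d\setminus\{0\}.$$

Fix $A\in\cK$ and $M\ge M_0$. We define finite \emph{trees} recursively: a tree at $y$ is either a \emph{leaf}, allowed if
$y\in S$, or a star with center $y$ that is regular for $L_A$, together with a tree at each of its points
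$y_1,\ldots,y_{n-1}$. The centers of the stars and the leaves are the \emph{vertices} of the tree. Different vertices may have
the same position. Each tree generates a linear functional $\ell$ on the space of pairs $(\psi,f)\in\RR^S\times\Pi_q$, given by
$\ell(\psi,f)=\psi_y$ for a leaf, and otherwise by
$$
\ell(\psi,f)=\sum_{j=1}^{n-1}\alpha_j\ell_j(\psi,f)+\sum_{l=1}^m\beta_lf(t_l),$$
where $\ell_j$ is generated by the tree at $y_j$. Expanding the recursion, we obtain
\begin{equation}\label{coef}
\ell(\psi,f)=\sum_{s\in S}a_s\psi_s+\sum_tb_tf(t),
\end{equation}
where $t$ runs through the points $t_l$ of all stars of the tree.

\begin{lemma}\label{emul}
A linear functional $\ell$ on $\RR^S\times\Pi_q$ is generated by a tree at $y\in\RR^d$ if and only if
\begin{equation}\label{cons}
\ell(p|_S,L_Ap)=p(y)\quad\text{for all }p\in\Pi_q .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cA_y$ be the set of functionals generated by trees at $y$. They satisfy \eqref{cons} by \eqref{star} and induction. Moving
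the center of a regular star whose other points are in $S$ shows that $\cA_y\ne\emptyset$ for all $y$ in an open ball. Stars
with their other points in this ball then show that $\cA_y\ne\emptyset$ for all $y$.

Call $\tau\ne0$ a \emph{multiplier} from $y'$ to $y$ if $\tau\cA_{y'}+\ell_0\subset\cA_y$ for some functional $\ell_0$. We claim
that every $\tau\ne0$ is a multiplier for all $y',y$. The coefficient $\alpha_j$ of a regular star is a multiplier from $y_j$
to $y_0$. Let $\cM$ be the set of all values of these coefficients. The maps $x\mapsto rQx+x_0$ with $r>0$ and $QAQ^T=A$
preserve regularity and the $\alpha_j$, and act transitively on pairs of distinct points. Hence each element of $\cM$ is a
multiplier between any two distinct points. By composition, each product of at least two elements of $\cM$ is a multiplier
between any two points, distinct or not.

To find these products, fix a regular star, and let $P\in\Pi_q$ satisfy $P(y_1)=1$, $P(y_j)=0$ for $j\ge2$, and $L_AP(t_l)=0$
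for all $l$. Then $P(y_0)=\alpha_1\ne0$, and $P$ is a nonconstant polynomial that has a zero. If $y_1$ is replaced by a point
$x$ of a certain dense open set, the star stays regular and its first coefficient becomes $P(y_0)/P(x)$. Therefore $\cM$
contains an open interval of numbers of modulus greater than one, and a number of modulus less than one. Products of an even
number of factors from the interval cover a half-line $(r,\infty)$. Multiplying by even powers of the small number, we obtain
all positive numbers. Finally, take a regular star with center $0$ whose other points have a positive first coordinate. Then
\eqref{star} for the first coordinate function shows that $\cM$ contains a negative number. This proves the claim.

Now take a regular star with center $y$, and use the multipliers $1/\alpha_1$ and $-1/\alpha_2$ from $y$ to $y_1$ and $y_2$.
We obtain a functional $\ell_0$ with $\cA_y-\cA_y+\ell_0\subset\cA_y$. Applying this twice gives
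$$
\ell+\ell'-\ell''=\ell-(\ell''-\ell'+\ell_0)+\ell_0\in\cA_y\qquad\text{for all }\ell,\ell',\ell''\in\cA_y .$$
Thus $G_y:=\cA_y-\cA_y$ is an additive group, and $\cA_y$ is one of its cosets. By the claim, $\tau G_{y'}\subset G_y$ for all
$y',y$ and $\tau\ne0$. Hence $G_y=G$ is a linear space independent of $y$.

It remains to show that any pair $(\psi,f)$ annihilated by $G$ has the form $(p|_S,L_Ap)$ with $p\in\Pi_q$, because then $G$
contains all functionals that vanish on the pairs of this form. For such a pair, $U(y):=\ell(\psi,f)$ does not depend on the
choice of $\ell\in\cA_y$. We have $U|_S=\psi$, and
\begin{equation}\label{Ueq}
U(y_0)=\sum_{j=1}^{n-1}\alpha_jU(y_j)+\sum_{l=1}^m\beta_lf(t_l)
\end{equation}
for every regular star. Moving only the center shows that $U$ is continuous. Given any $y_0$, choose a regular star with this
center, and $p\in\Pi_q$ with $p(y_j)=U(y_j)$ for $j\ne1$ and $L_Ap(t_l)=f(t_l)$ for all $l$. Moving $y_1$ and comparing
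\eqref{star} with \eqref{Ueq}, we find that $U=p$ on a dense set, and thus everywhere. In particular, $U\in\Pi_q$ and
$L_AU(y_0)=f(y_0)$. Since $y_0$ was arbitrary, $(\psi,f)=(U|_S,L_AU)$.
\end{proof}

We use this freedom to control the error on polynomials of degrees $q$ and $q+1$. Let $\cC$ be the space of linear functionals
on $\Pi_{q+2}$ that vanish on $\Pi_q$, equipped with any norm. We call its elements \emph{correctors}. Composition with a shift
$p\mapsto p(s+\cdot)$ is a linear bijection of $\cC$.

\begin{lemma}\label{pos}
There are $M\ge M_0$ and $\eta>0$ with the following property. For any $A\in\cK$ and any correctors $\chi_s$,
$s\in S\cup\{0\}$, of norm at most $\eta$, there is a tree at $0$ whose coefficients \eqref{coef} satisfy $a_s>0$ for all
$s\in S$, $\sum_tb_t<0$, and
$$
p(0)+\chi_0(p)=\sum_{s\in S}a_s\big[p(s)+\chi_s(p(s+\cdot))\big]+\sum_tb_tL_Ap(t),\qquad p\in\Pi_{q+2}.$$
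\end{lemma}

\begin{proof}
Let $V_A:=\{p\in\Pi_{q+2}:L_Ap=0,\ p(0)=0\}$. The pairs $(A,p)$ with $A\in\cK$, $p\in V_A$ and $\max_{[-1,1]^d}|p|=1$ form a
compact set. On this set $\min_{[-1,1]^d}p$ is negative by the strong maximum principle, and hence bounded away from zero,
while $\nabla p$ is uniformly bounded on the cube. Thus, for large $M$, each of these polynomials is negative at a point of
$S/M$. Fix such an $M$. As $V_A$ is invariant under dilations, each nonzero $p\in V_A$ is negative at a point of $S$. By
compactness again, there is $\eta>0$ such that the vector
$$
\big[p(s)+\chi_s(p(s+\cdot))-\chi_0(p)\big]_{s\in S}$$
has a negative component whenever $0\ne p\in V_A$, $A\in\cK$ and all $\|\chi_s\|\le\eta$.

For fixed $A$ and $\chi_s$, these vectors with $p\in V_A$ form a subspace of $\RR^S$ that contains no nonzero nonnegative
vector. By Stiemke's theorem \cite{Stiemke15}, any such subspace is orthogonal to a vector with all components $a_s>0$. We
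normalize it by $\sum_sa_s=1$. Then the functional
$$
p\mapsto p(0)+\chi_0(p)-\sum_{s\in S}a_s\big[p(s)+\chi_s(p(s+\cdot))\big]$$
on $\Pi_{q+2}$ vanishes on $V_A$ and on constants, and so equals $\lambda(L_Ap)$ for some $\lambda\in\Pi_q^*$. Since correctors
vanish on $\Pi_q$, the functional $\ell(\psi,f)=\sum_sa_s\psi_s+\lambda(f)$ satisfies \eqref{cons} with $y=0$, and
Lemma~\ref{emul} provides the tree. Finally, $p(y)=\|y\|_2^2\in\Pi_q$ gives $2\tr(A)\,\lambda(1)=-\sum_sa_s\|s\|_2^2$, so
that $\sum_tb_t=\lambda(1)<0$.
\end{proof}

We fix these $M$ and $\eta$. An \emph{$\eps$-copy} of a tree at $0$ is obtained by moving each vertex and each point $t_l$,
$l\ge2$, by at most $\eps$, where all leaves at the same $s\in S$ go to the same point $\tilde s$. The root goes to a point
$\tilde0$. An operator $D$ is \emph{$\eps$-close} to $L_A$ if, at the points $t_l$ in question, each of its coefficients differs
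by at most $\eps$ from the corresponding coefficient of $L_A$. If all stars of a copy are admissible for $D$, then their
identities \eqref{star} define coefficients $a_s,b_t$ of the copy by the same recursion as before. Let $s^*:=(M,\ldots,M)$.

\begin{lemma}\label{list}
There are a finite list of trees at $0$ and constants $0<\eps<1/4$ and $c,C>0$ with the following property. For any $A\in\cK$
and any correctors $\chi_s$, $s\in S\cup\{0\}$, $s\ne s^*$, of norm at most $\eta$, the list contains a tree such that, for each
$\eps$-copy of it and each $D$ that is $\eps$-close to $L_A$,
\begin{itemize}
\item[(i)] all stars of the copy are admissible for $D$, with $|\alpha_j|,|\beta_l|,|\beta_1|^{-1}\le C$;
\item[(ii)] the coefficients of the copy satisfy $a_s>0$ for all $s\in S$, and $\sum_tb_t\le-c$;
\item[(iii)] there is a corrector $\chi_{s^*}$ of norm at most $\eta$ such that
\begin{equation}\label{feed}
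p(\tilde0)+\chi_0(p)=\sum_{s\in S}a_s\big[p(\tilde s)+\chi_s(p(s+\cdot))\big]+\sum_tb_tDp(t),\qquad p\in\Pi_{q+2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Fix the parameters $A$ and $\chi_s$, $s\ne s^*$, and take the tree of Lemma~\ref{pos} with $\chi_{s^*}=0$. Now perturb the
parameters, the points and the operator. For small perturbations (i) and (ii) hold by continuity, and $a_{s^*}$ stays bounded
away from zero. The difference of the two sides of \eqref{feed} with $\chi_{s^*}=0$ vanishes on $\Pi_q$, because each perturbed
star satisfies \eqref{star} exactly. This difference is therefore a corrector, and it tends to zero with the size of the
perturbation. Hence \eqref{feed} can be solved for $\chi_{s^*}\in\cC$, and $\|\chi_{s^*}\|\le\eta$ for small perturbations. Thus
one tree, with one choice of $\eps,c,C$, serves a neighborhood of the given parameters. Finitely many such neighborhoods cover
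the compact set of all parameters.
\end{proof}

Outside the trees, in particular near the boundary, we will use single one-sided stars. Let $B(x,r)$ denote the open ball.
As $\Omega$ is Lipschitz, there are $\gamma,r_0>0$ such that
\begin{equation}\label{ball}
\Omega\cap B(x,r)\ \text{ contains a ball of radius }\gamma r\quad\text{for all }x\in\Omega,\ 0<r\le r_0 .
\end{equation}

\begin{lemma}\label{side}
There are $\eps_1,C_1>0$ such that for any $A\in\cK$, any $\zeta$ with $\|\zeta\|_2\le1$ and any unit vector $\theta$ there is a
star with center $0$ and all other points in $B(\zeta,\gamma/4)$ that has the following properties. If these other points are
moved by at most $\eps_1$, and $D$ is $\eps_1$-close to $L_A$, then
\begin{itemize}
\item[(i)] the star is admissible for $D$, with $|\alpha_j|,|\beta_l|,|\beta_1|^{-1}\le C_1$;
\item[(ii)] after $y_1$ is replaced by $\sigma\theta$, $0<\sigma\le\eps_1$, the star is admissible for $D$, with
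$$
|\alpha_1-1|+\sum_{j=2}^{n-1}|\alpha_j|+\sum_{l=1}^m|\beta_l|\le C_1\sigma,\qquad|\beta_1|\ge\sigma/C_1 .$$
\end{itemize}
\end{lemma}

\begin{proof}
The functionals $\delta_0$ and $\delta_0\partial_\theta$ are independent on linear polynomials, which $L_A$ annihilates. We can
choose $t_2,\ldots,t_m$ so that the $\delta_{t_l}L_A$ are independent, and then add point evaluations one at a time. Hence
\begin{equation}\label{bas}
\delta_0,\quad\delta_0\partial_\theta,\quad\delta_{t_l}L_A\ \ (2\le l\le m),\quad\delta_{y_j}\ \ (2\le j\le n-1)
\end{equation}
form a basis of $\Pi_q^*$ for all configurations outside the zero set of a nonzero polynomial. Choose a star with center $0$ and
all other points in $B(\zeta,\gamma/4)$ that has this property and is regular for $L_A$. Then (i) holds by continuity.

By regularity, $\delta_0$, $\delta_{y_j}$, $j\ge2$, and $\delta_{t_l}L_A$, $l\ge1$, form a basis. Thus, for small $\sigma$ and
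small perturbations, $\delta_{\sigma\theta}$, $\delta_{y_j}$, $j\ge2$, and $\delta_{t_l}D$ form a basis too, and
$$
\frac{p(\sigma\theta)-p(0)}{\sigma}=\alpha_1'p(\sigma\theta)+\sum_{j=2}^{n-1}\alpha_j'p(y_j)+\sum_{l=1}^m\beta_l'Dp(t_l),
\qquad p\in\Pi_q,$$
with coefficients close to those of $\delta_0\partial_\theta$ in the unperturbed basis. The limit of $\beta_1'$ is nonzero
because \eqref{bas} is a basis. Solving for $p(0)$ gives (ii). The same star and constants work in a neighborhood of
$(A,\zeta,\theta)$, and compactness completes the proof.
\end{proof}

\section{Selection of sets of influence}\label{secsel}

Let $X$ be $h$-dense. Choose $R$ such that $B(0,R)$ contains $S$ and all points of the trees listed in Lemma~\ref{list}. We use
two length scales $H=\kappa h$ and $\omega H$. The large constants $\kappa\ge1/\eps$ and $\omega$ are specified below
independently of $X$ and $h$, and afterwards $h$ is taken small.

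In local coordinates $y=(x-x_0)/r$ the operator $r^2L$ becomes
$$
D=\tr\big(A(x_0+ry)\nabla^2\big)+r\,c_1(x_0+ry)\cdot\nabla+r^2c_0(x_0+ry).$$
By uniform continuity, $D$ is arbitrarily close to $L_{A(x_0)}$ for bounded $y$ and small $r$. Thus Lemmas~\ref{list} and
\ref{side} apply at both scales when $h$ is small.

Set
\begin{align*}
Z&:=\{k\in\ZZ^d:\dist(Hk,\RR^d\setminus\Omega)\ge2H\},\\
Z^\circ&:=\{k\in\ZZ^d:\dist(Hk,\RR^d\setminus\Omega)\ge(R+2)H\},
\end{align*}
so that $k+S\subset Z$ for $k\in Z^\circ$. For each $k\in Z$ choose $z_k\in X\cap\Omega$ with $\|z_k-Hk\|_2\le h\le\eps H$. These
\emph{coarse nodes} are pairwise distinct. In three steps we assign to each interior node a star of nodes centered at it.

\emph{Step 1.} We go through $k\in Z^\circ$ in increasing lexicographic order, and define correctors $\chi_k$, $k\in Z$, of norm
at most $\eta$ along the way. At the current $k$, set to zero all those $\chi_{k+s}$, $s\in S\cup\{0\}$, $s\ne s^*$, that are not
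yet defined. Take the tree of Lemma~\ref{list} for $A(Hk)$ and the correctors $\chi_{k+s}$, $s\ne s^*$. In the coordinates
$y=x/H-k$, form an $\eps$-copy of it by moving
\begin{itemize}
\item the root to $z_k$, and the leaves at $s$ to $z_{k+s}$;
\item all other vertices to pairwise distinct interior nodes that are neither coarse nodes nor vertices of earlier copies;
\item the points $t_l$, $l\ge2$, to arbitrary interior nodes.
\end{itemize}
This is possible if $\kappa$ is large. Indeed, the ball of radius $\eps H$ around any point of the tree lies in $\Omega$, and the
number of nodes in it tends to infinity with $\kappa$, uniformly in $X$. On the other hand, the number of coarse nodes and of
vertices of copies in this ball is bounded in terms of $d$, $R$ and the sizes of the listed trees only.

Assign each star of the copy to its center, and define $\chi_{k+s^*}$ by Lemma~\ref{list}(iii). This corrector has not been
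defined before, since all indices used so far are lexicographically smaller than $k+s^*$. We denote the coefficients of the copy
by $a_{k,s}$ and $b_{k,t}$. Correctors that are still undefined at the end are set to zero.

\emph{Step 2.} Let $x_0$ be an interior node that is not a coarse node and has no star yet. Use the coordinates
$y=(x-x_0)/(\omega H)$. By \eqref{ball}, the image of $\Omega$ contains a ball $B(\zeta,\gamma)$ with $\|\zeta\|_2\le1$. For large
$\omega$, each point of $B(\zeta,\gamma/4)$ is within distance $(\sqrt d+1)/\omega\le\eps_1$ of the image of a coarse node. Take
the star of Lemma~\ref{side} for $A(x_0)$, $\zeta$ and any $\theta$, move all its points except the center to coarse nodes, and
assign it to $x_0$.

\emph{Step 3.} For $x_0=z_k$ with $k\in Z\setminus Z^\circ$ there is a boundary node at a distance between $H$ and $(R+4)H$. In the
coordinates of Step 2 it has the form $\sigma\theta$ with a unit vector $\theta$ and $1/\omega\le\sigma\le(R+4)/\omega$. Proceed as
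in Step 2 with this $\theta$, but use the boundary node as $y_1$. By Lemma~\ref{side}(ii), for large $\omega$ we have
\begin{equation}\label{dom}
|\alpha_1|\le2,\qquad\sum_{j=2}^{n-1}|\alpha_j|\le\frac14 .
\end{equation}

For each $x_i\in\Omega$, let $J_i$ and $K_i$ be the sets of indices of the points $y_0,\ldots,y_{n-1}$ and $t_1,\ldots,t_m$ of its
star. The selection does not depend on $f$ or $g$. We denote by $\|u\|_{q+2}$ the largest modulus of the partial derivatives of
$u$ of order at most $q+2$ on the convex hull of $\overline\Omega$.

\begin{theorem}\label{main}
Let $\Omega$ and $L$ be as in Section~\ref{intro}, let $q\ge3$, and let $n,m$ satisfy \eqref{nm}. There are constants
$h_0,C>0$, depending only on $\Omega$, $L$ and $q$, such that for every $h$-dense set $X$ with $h\le h_0$ the selection described
above has the following properties.
\begin{itemize}
\item[(a)] For each $x_i\in\Omega$ we have $i\in J_i\cap K_i$, $|J_i|=n$, $|K_i|=m$, and $\|x_j-x_i\|_2\le Ch$ for all
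$j\in J_i\cup K_i$. The weights are uniquely determined by \eqref{exact}, and
$$
\sum_{j\in J_i}|w_{ij}|\le Ch^{-2},\qquad\sum_{l\in K_i}|v_{il}|\le C.$$
\item[(b)] The matrix $W$ of the system \eqref{sys} is nonsingular, and $\|W^{-1}\|_\infty\le C$.
\item[(c)] If $u\in C^{q+2}(\RR^d)$ satisfies \eqref{pr}, then
\begin{equation}\label{err}
\|\hu-u|_X\|_\infty\le Ch^q\|u\|_{q+2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
In the original coordinates, the star of each interior node $y_0$ is admissible for $L$ and satisfies
\begin{equation}\label{phys}
p(y_0)=\sum_{j=1}^{n-1}\alpha_jp(y_j)+H^2\sum_{l=1}^m\beta_lLp(t_l),\qquad p\in\Pi_q,
\end{equation}
with $|\alpha_j|,|\beta_l|,|\beta_1|^{-1}\le C$. In Steps 2 and 3 we have absorbed the factor $\omega^2$ into $\beta_l$, and in
Step 3 used $\sigma\ge1/\omega$. Division by $H^2\beta_1$ gives (a).

For a function $e$ on $X$ and an interior node $y_0$, set
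$$
\cR e(y_0):=e(y_0)-\sum_{j=1}^{n-1}\alpha_je(y_j).$$
This is $H^2\beta_1$ times the corresponding component of $We$. Elimination along the copy at $k\in Z^\circ$ gives
\begin{equation}\label{elim}
e(z_k)-\sum_{s\in S}a_{k,s}e(z_{k+s})=\sum_x\pi_x\,\cR e(x),
\end{equation}
where $x$ runs through the centers of the stars of the copy, and $\pi_x$ is the product of the coefficients $\alpha_j$ on the
path from the root to $x$. Both $|\pi_x|$ and the number of terms are bounded. Similarly, the value of $e$ at any interior node
that is not a coarse node is expressed through its values at coarse nodes and those of $\cR e$ by a bounded number of
substitutions. Hence
\begin{equation}\label{ext}
\|e\|_\infty\le C\Big(\max_{k\in Z}|e(z_k)|+\max_{X\cap\partial\Omega}|e|+\max_{X\cap\Omega}|\cR e|\Big).
\end{equation}

We next prove a maximum principle on the coarse nodes. If numbers $e_k$, $k\in Z$, and $E\ge0$ satisfy
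\begin{equation}\label{hyp}
\begin{aligned}
\Big|e_k-\sum_{s\in S}a_{k,s}e_{k+s}\Big|&\le H^2E,&&k\in Z^\circ,\\
|e_k|&\le\tfrac14\max_{k'\in Z}|e_{k'}|+E,&&k\in Z\setminus Z^\circ,
\end{aligned}
\end{equation}
then
\begin{equation}\label{mp}
\max_{k\in Z}|e_k|\le CE .
\end{equation}
Let $\varphi(x)=2-\exp(\lambda(x^{(1)}-b))$, where $x^{(1)}$ is the first coordinate and $b$ is its maximum on $\overline\Omega$.
Since $c_0\le0$, for a large fixed $\lambda$ we have $1\le\varphi\le2$ and $L\varphi\le-c'<0$ on $\overline\Omega$. The identity
\eqref{feed} holds without correctors for quadratic polynomials. Taylor expansion, the uniform continuity of $L\varphi$ and
Lemma~\ref{list}(ii) therefore give, for $k\in Z^\circ$ and small $h$,
\begin{align*}
\varphi(z_k)-\sum_{s\in S}a_{k,s}\varphi(z_{k+s})&=H^2\sum_tb_{k,t}L\varphi(t)+O(H^3)\\
&=H^2\Big(L\varphi(Hk)\sum_tb_{k,t}+o(1)\Big)\ge c''H^2,
\end{align*}
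with $c''>0$ independent of $k$. Here and below $t$ is in the original coordinates. Let
$\tau=\max_{k\in Z}|e_k|/\varphi(z_k)$ be attained at $k$. If $k\in Z^\circ$, then $a_{k,s}>0$ implies
$\tau\varphi(z_k)\le\tau\sum_sa_{k,s}\varphi(z_{k+s})+H^2E$, so that $\tau\le E/c''$. Otherwise $\tau\le|e_k|\le\tau/2+E$.
In both cases \eqref{mp} follows.

To prove (b), let $e$ be arbitrary. Then $|\cR e|\le CH^2\|We\|_\infty$ at the interior nodes and $|e|\le\|We\|_\infty$ at the
boundary nodes. By \eqref{elim} and \eqref{dom}, the numbers $e_k=e(z_k)$ satisfy \eqref{hyp} with $E=C\|We\|_\infty$. Now
\eqref{mp} and \eqref{ext} give $\|e\|_\infty\le C\|We\|_\infty$.

To prove (c), assume $\|u\|_{q+2}\le1$, and let $e=\hu-u|_X$, which vanishes at the boundary nodes. The interior equations of
\eqref{sys} state that $\cR\hu(y_0)=H^2\sum_l\beta_lf(t_l)$. Applying \eqref{phys} to the Taylor polynomial of $u$ in $\Pi_q$, we
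obtain
\begin{equation}\label{res}
\max_{X\cap\Omega}|\cR e|\le CH^q .
\end{equation}
Moreover, \eqref{elim} for $\hu$ reads
\begin{equation}\label{hueq}
\hu(z_k)=\sum_{s\in S}a_{k,s}\hu(z_{k+s})+H^2\sum_tb_{k,t}f(t),\qquad k\in Z^\circ .
\end{equation}
For $k\in Z$ let $P_k\in\Pi_{q+2}$ be the Taylor polynomial at $0$ of the function $y\mapsto u(H(k+y))$. Its coefficients of
degrees $q$ and $q+1$ are $O(H^q)$. Since $\chi_k$ vanishes on $\Pi_q$ and $\|\chi_k\|\le\eta$, it follows that
\begin{equation}\label{corr}
|\chi_k(P_k)|\le CH^q .
\end{equation}
For $k\in Z^\circ$, the difference $u(H(k+y))-P_k(y)$ and all its derivatives of order at most $q+1$ are $O(H^{q+2})$ on
$B(0,R+1)$. In particular, the coefficients of $P_{k+s}-P_k(s+\cdot)$ are $O(H^{q+2})$ for $s\in S$. By Step 1, \eqref{feed} holds
for the copy at $k$ with the correctors $\chi_{k+s}$. Taking $p=P_k$ gives
$$
u(z_k)+\chi_k(P_k)=\sum_{s\in S}a_{k,s}\big[u(z_{k+s})+\chi_{k+s}(P_{k+s})\big]+H^2\sum_tb_{k,t}f(t)+O(H^{q+2}).$$
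Subtracting this from \eqref{hueq}, we see that the numbers
$$e_k:=e(z_k)-\chi_k(P_k)$$
satisfy the first inequality in \eqref{hyp} with $E=CH^q$. They satisfy the second one by \eqref{dom}, \eqref{res} and
\eqref{corr}. Hence $|e(z_k)|\le CH^q$ for all $k\in Z$ by \eqref{mp} and \eqref{corr}, and \eqref{err} follows from \eqref{ext}
and \eqref{res}.
\end{proof}

For $m=1$ each set $X_i$ is unisolvent for $\Pi_q$. All formulas on $X_i$ that are exact for $\Pi_q$ therefore coincide,
including the minimal formulas of \cite{DavySchaback18} and RBF-FD formulas with a polynomial term from $\Pi_q$, and
Theorem~\ref{main} applies to each of them. On well separated nodes the sets $X_i$ also meet the selection criterion of
\cite{Davy19}, which is stated in terms of the growth function
$$
\rho_{q,L}(z,Y)=\sup\big\{Lp(z):\ p\in\Pi_q,\ |p(y)|\le\|y-z\|_2^q\ \text{ for all }y\in Y\big\}.$$
Indeed, part (a) gives $\rho_{q,L}(x_i,X_i)\le Ch^{q-2}$. If the nodes are at least $\sigma h$ apart, then the polynomial
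$(\sigma h)^{q-2}\|x-x_i\|_2^2$ shows that $\rho_{q,L}(x_i,X)\ge2\tr(A(x_i))(\sigma h)^{q-2}$. Thus
$\rho_{q,L}(x_i,X_i)\le C\sigma^{2-q}\rho_{q,L}(x_i,X)$.

Combining the two theorems, we obtain the characterization stated in the introduction.

\begin{corollary}
Let $L=\Delta$ and $q\ge3$, and let $n,m$ be arbitrary positive integers. Then \eqref{law} holds if and only if there are
$h_0,C>0$ such that every $h$-dense set $X$ with $h\le h_0$ admits a nonsingular system \eqref{sys} with $|J_i|\le n$,
$|K_i|\le m$ and $\|x_j-x_i\|_2\le Ch$ for $j\in J_i\cup K_i$, whose solution satisfies \eqref{err} for all
$u\in C^{q+2}(\RR^d)$.
\end{corollary}

\begin{proof}
If \eqref{law} holds, apply Theorem~\ref{main} with $m$ replaced by $\min\{m,\nu_{q-2}\}$. Suppose that \eqref{law} fails and such
systems exist. By \eqref{ball}, the sets \eqref{jit}, completed by suitable boundary nodes, are $C'h$-dense for small $h$. For a
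fixed small $\eps>0$, more than $\eps h^{-d}$ of their nodes are farther than $CC'h$ from $\partial\Omega$. Theorem~\ref{lower}
with $R=\max\{1,CC'\}$ then gives, with positive probability, an error of at least $ch^{q-1}$ for a monomial in $\Pi_q$. This
contradicts \eqref{err} for small $h$.
\end{proof}

\end{document}
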